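# A SHORT PROOF THAT BETTER MODELS CAN LOWER EQUILIBRIUM ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user with a fixed budget can lose accuracy when a language model improves and providers adjust their prices. Anonymous (2026) proves this for a single buyer and at least two zero-cost providers with independent failures, by showing that equilibrium quantities are the maximizers of $xf'(x)$. Here $f$, a provider's negative log failure probability, is increasing and strictly concave. We give a shorter, self-contained proof of both the characterization and the accuracy reversal. When the buyer's problem is written in terms of payments, a price change alters only one partial derivative, and one tangent-plane inequality decides whether the change is profitable. This settles necessity and sufficiency together, without inverse marginal functions, boundary optimality conditions, or an auxiliary equation for the budget multiplier. The characterization needs neither second derivatives nor vanishing marginal returns. We also recover persistence under small serving costs, under the original hypotheses of smooth, nondegenerate, well-separated peaks.

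## 1 INTRODUCTION

A user who can verify answers can divide a budget among several language models and keep any correct output. As long as prices stay fixed, this user cannot be harmed when one of several independent models becomes more accurate at every level of computation.

However, prices respond to quality. Anonymous (2026), henceforth *the source paper*, gives an explicit family of upgrades for which the response outweighs the improvement. This reversal, Theorem 2 there, is its main result. Nearly all the work lies in its Theorem 1, which identifies the zero-cost equilibrium quantities with the maximizers of $H_j(x)=xf_j'(x)$. The harder half of that theorem is to find a profitable deviation for a provider whose sales miss the peak of $H_j$. The source paper constructs a price at which the buyer demands a prescribed quantity, and so it has to solve for the buyer's response across all providers.

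Our proof never solves for that response. Suppose every provider has positive sales, and provider $j$ receives $r_j$ for $x_j$ units. Let it offer $z$ units *for the same total payment*, by quoting the price $r_j/z$. At the old payments, the marginal value of money spent on each competitor is unchanged, while that of money spent on $j$ moves from $H_j(x_j)/r_j$ to $H_j(z)/r_j$. The buyer therefore shifts money toward $j$ exactly when $H_j(z)>H_j(x_j)$. Every positive price has the form $r_j/z$, so this comparison covers all deviations.

We use this observation three times. First, it proves the full zero-cost characterization for separable, increasing, strictly concave, differentiable capabilities. Second, it yields the reversal in the source paper's family, where a substitution makes $H_j$ a parabola. Third, it excludes distant deviations in the extension to small serving costs. Theorems 1–3 are due to the source paper and keep their numbers. Our contribution is the simpler argument for Theorems 1 and 2, and no result of the source paper is assumed.

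## 2 Problem Formulation

**Buyer and Providers.** There are $m\ge2$ providers. Buying $x_j\ge0$ units from each provider $j$ gives success probability

$$U(x)=1-\exp\Big(-\sum_j f_j(x_j)\Big). \tag{1}$$

Each *capability* $f_j$ is continuous, strictly increasing and strictly concave on $[0,\infty)$, differentiable on $(0,\infty)$, and satisfies $f_j(0)=0$. In particular $f_j'>0$. The source paper also requires $f_j\in C^2$, $f_j''<0$ and $f_j'(x)\to0$ as $x\to\infty$, which we do not.

At prices $p\in(0,\infty)^m$, the buyer chooses the bundle $x(p)\ge0$ that maximizes $\sum_jf_j(x_j)$ subject to $p\cdot x\le B$, where $B>0$. This bundle exists by compactness, is unique by strict concavity, and costs exactly $B$ by monotonicity. Provider $j$ earns $R_j(p)=p_jx_j(p)$. We call $p$ an *equilibrium* if no provider $j$ has a price $q>0$ with $R_j(q,p_{-j})>R_j(p)$.

**Payments.** Choosing quantities is the same as choosing payments $r_j=p_jx_j$. Thus the revenue vector $R(p)$ is the unique maximizer of the concave function

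$$\Phi_p(r)=\sum_j f_j(r_j/p_j)\qquad\text{on}\qquad\Delta=\Big\{r\ge0:\sum_jr_j=B\Big\}. \tag{2}$$

The set $\Delta$ does not depend on prices. Write $H_j(x)=xf_j'(x)$, and call a vector *positive* if all its entries are. At a positive $r\in\Delta$,

$$\partial_j\Phi_p(r)=\frac{f_j'(r_j/p_j)}{p_j}=\frac{H_j(r_j/p_j)}{r_j}, \tag{3}$$

and

$$r=R(p)\iff\partial_1\Phi_p(r)=\dots=\partial_m\Phi_p(r). \tag{4}$$

Indeed, if two of these derivatives differ, a small transfer of money increases $\Phi_p$. If they all agree, the tangent plane at $r$ is constant on $\Delta$, and a concave function lies below its tangent planes.

## 3 Equilibrium Analysis

### 3.1 Equilibrium Characterization

Let $M_j=\sup_{x>0}H_j(x)$, and let $Z_j\subset(0,\infty)$ be the possibly empty set on which this supremum is attained.

**Theorem 1** (Equilibrium characterization)**.** *In the zero-cost market of Section 2, $p$ is an equilibrium if and only if there are $z_j\in Z_j$ such that*

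$$p_j=\frac{Bf_j'(z_j)}{\sum_hM_h}\qquad\text{for all }j. \tag{5}$$

*In that case $x_j(p)=z_j$ and $R_j(p)=BM_j/\sum_hM_h$. Hence an equilibrium exists exactly when every $Z_j$ is nonempty, and it is unique when every $Z_j$ is a single point.*

*Proof.* **Every provider sells in equilibrium.** Suppose $x=x(p)$ has $x_j=0$, and let $j$ quote $\varepsilon B$ with $0<\varepsilon<1$. The buyer can now afford one unit from $j$ together with $(1-\varepsilon)x_{-j}$. Since $f_j(1)>0$, continuity shows that this bundle beats $x$ for small $\varepsilon$. But $x$ is still the best affordable bundle that omits $j$. So $j$ now earns positive revenue, and $p$ was not an equilibrium.

**Revenue moves with $H_j$.** Let $p$ be any price vector for which $r=R(p)$ is positive. Fix $j$ and $q>0$, and put $p'=(q,p_{-j})$ and $r'=R(p')$. By (4), the partial derivatives of $\Phi_p$ at $r$ have a common value $\mu$. By (3), those of $\Phi_{p'}$ at the same point $r$ also equal $\mu$, except that the $j$th is $\mu+\delta$, where

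$$\delta=\frac{H_j(r_j/q)-H_j(r_j/p_j)}{r_j}.$$

If $\delta=0$, then $r'=r$ by (4). If $\delta\ne0$, then $r'\ne r$ by (4), and the tangent plane at $r$ gives

$$0<\Phi_{p'}(r')-\Phi_{p'}(r)\le\mu\sum_h(r'_h-r_h)+\delta\,(r'_j-r_j)=\delta\,(r'_j-r_j). \tag{6}$$

In both cases,

$$\operatorname{sign}\big[R_j(q,p_{-j})-R_j(p)\big]=\operatorname{sign}\big[H_j(R_j(p)/q)-H_j(x_j(p))\big]. \tag{7}$$

**Conclusion.** As $q$ ranges over $(0,\infty)$, so does $R_j(p)/q$. The two steps therefore show that $p$ is an equilibrium if and only if $x_j(p)\in Z_j$ for all $j$. By (3) and (4), a positive bundle $z$ equals $x(p)$ if and only if the payments $p_jz_j$ sum to $B$ and are proportional to $H_j(z_j)$. For $z_j\in Z_j$ this reads $p_jz_j=BM_j/\sum_hM_h$, which is (5). □

Inequality (6) uses derivatives only at the old payments $r$. The new payments may lie anywhere in $\Delta$, so a deviation that drives some providers out of the market needs no separate treatment.

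### 3.2 Model Improvement and Accuracy Reversal

The source paper's family of capabilities is

$$f(x)=\frac{\alpha x}{\tau+x}+\kappa\log\Big(1+\frac x\tau\Big),\qquad\alpha,\kappa,\tau>0. \tag{8}$$

Both terms are smooth, strictly increasing and strictly concave, and vanish at zero, so Theorem 1 applies. The failure probability $e^{-f(x)}$ tends to zero as $x\to\infty$.

**Theorem 2** (Price-mediated reversal)**.** *In the zero-cost market, let every provider $h$ have a capability of the form (8) with $\alpha_h>\kappa_h$. Change only $\alpha_j$, from $\alpha_j^{\rm old}$ to $\alpha_j^{\rm new}$, where*

$$\kappa_j<\alpha_j^{\rm old}<\alpha_j^{\rm new}\le2\kappa_j.$$

*Then provider $j$ becomes strictly more accurate at every $x>0$, and each of the two markets has exactly one equilibrium. From the old equilibrium to the new one, the price and revenue of provider $j$ strictly rise, its quantity strictly falls, and the buyer's success probability strictly falls.*

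*Proof.* Substitute $u=x/(\tau+x)$, an increasing bijection from $(0,\infty)$ to $(0,1)$ with $x\,du/dx=u(1-u)$. Then

$$f=\alpha u-\kappa\log(1-u),\qquad H=\alpha u(1-u)+\kappa u. \tag{9}$$

So $H$ is a concave parabola in $u$, with vertex at $u^*=\frac12+\frac{\kappa}{2\alpha}$. This lies in $(0,1)$ because $\alpha>\kappa$. Each $H_h$ thus has a single maximizer $z_h$, and Theorem 1 gives a unique equilibrium. The competitors' $z_h$ and $M_h$ do not depend on $\alpha_j$.

Now raise $\alpha=\alpha_j$, and write $\kappa=\kappa_j$. By (9), both $f_j$ and $H_j$ strictly rise at every $x>0$. The first fact is the improvement in accuracy. The second raises $M_j$, and hence the revenue $BM_j/(M_j+\sum_{h\ne j}M_h)$. The vertex moves left, so $z_j$ falls and the price $R_j/z_j$ rises. Finally, evaluating (9) at $u^*$ gives

$$f_j(z_j)=\frac{\alpha+\kappa}{2}+\kappa\log\frac{2\alpha}{\alpha-\kappa},$$

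whose derivative in $\alpha$ is

$$\frac12+\frac\kappa\alpha-\frac{\kappa}{\alpha-\kappa}=\frac{(\alpha-2\kappa)(\alpha+\kappa)}{2\alpha(\alpha-\kappa)}. \tag{10}$$

This is negative for $\kappa<\alpha<2\kappa$. So $f_j(z_j)$ strictly falls while the other terms in (1) stay fixed. □

### 3.3 Serving Costs

With unit costs $c_j\ge0$, providers maximize the profit $\pi_j=R_j-c_jx_j$, and equilibrium is defined with $\pi_j$ in place of $R_j$.

**Theorem 3** (Cost robustness)**.** *Suppose that for each $j$ the function $H_j$ has a unique maximizer $z_j$, that $f_j$ is $C^3$ near $z_j$ with $H_j''(z_j)<0$, and that the upper limits of $H_j$ at $0$ and at $\infty$ are below $M_j$. Then the zero-cost equilibrium $p^*$ has a neighborhood containing exactly one equilibrium $p(c)$ for every sufficiently small $c\ge0$. Its prices and quantities are continuous in $c$. Hence strict inequalities in success, profit, revenue, price or quantity between two such markets persist at these equilibria for small costs.*

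The proof is in Appendix A. For the family (8) with $\alpha>\kappa$, equation (9) gives $H''(z)=-2\alpha\,u'(z)^2<0$. The endpoint limits $0$ and $\kappa$ are the values of the parabola at $u=0$ and $u=1$, and so lie below its peak. The reversal of Theorem 2 therefore survives sufficiently small costs.

## 4 Related Work

**The Original Proof.** The only earlier proof of Theorems 1 and 2 that we know is that of Anonymous (2026, Section 3 and Appendix A). It inverts each $f_j'$, with a cutoff for zero demand, and shows that the resulting budget equation determines a unique multiplier. Boundary optimality conditions then give positive sales. For necessity, it forms the competitors' expenditure $D_{-j}(\mu)$, proves that $\mu[B-D_{-j}(\mu)]$ maps a half-line increasingly onto $[0,\infty)$, and inverts this map to implement a target quantity. Sufficiency is a separate, short comparison of multipliers. In our proof, (6) replaces both directions and the demand theory behind them, and an explicit bundle replaces the boundary conditions. Our deduction of Theorem 2 follows the original outline, with the parabola (9) leaving (10) as the only derivative in $\alpha$ to compute.

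**Consumer Theory and Comparative Statics.** The ingredients of our argument are classical. That payments are proportional to $x_jf_j'(x_j)$ is the Hotelling–Wold identity. Payments are also the standard variables for proportional response dynamics in Fisher markets (see Cheung et al., 2025). It is well known that additive utility gives gross substitutes when each $xf_j'(x)$ is increasing; see Quah (2006) for conditions for gross substitutability. Equation (7) can be read as an exact form of that criterion for a finite price change, with no monotonicity assumed. Using first-order conditions to show that an optimum moves strictly is the method of Edlin and Shannon (1998). Our step is to apply these ideas at unchanged payments, where they determine all equilibria at once.

**Price Competition.** Caro and Martínez-de-Albéniz (2012) study retailers competing for the budget of a consumer subject to satiation. Parenti et al. (2016) compare price and quantity competition under separable preferences, and Anderson et al. (2020) treat oligopolies with such preferences as aggregative games. With several buyers, linear utilities and bounded purchases, pure price equilibria can fail to exist (Chaudhury et al., 2026).

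## 5 Discussion and Conclusion

The proof explains why $xf'(x)$ governs this market. With its payment $r_j$ held fixed, a provider can use its price to attach any quantity $z$ to that payment, and the buyer's marginal return on money spent with it is then $H_j(z)/r_j$. The provider can attract more of the budget precisely when it can raise this return. Accuracy depends on the value of $f_j$ at the peak of $H_j$, so an upgrade that moves the peak far enough to the left harms the buyer.

The weaker hypotheses also absorb a case that the source paper treats separately in its Appendix E.1. Adding $\eta x$ to a capability, with $\eta>0$, makes $H_j$ unbounded, so Theorem 1 shows directly that no zero-cost equilibrium exists. As in the source paper, the characterization concerns one buyer, divisible computation and separable capability. It makes no claim about the integer calls and correlated failures in that paper's experiments.

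## AI USE STATEMENT

This paper was written by a language model. The proofs have not been formally verified.

## A Proof of Cost Robustness

This appendix is not needed for Theorems 1 and 2. The local step follows the source paper's implicit-function argument, written in price coordinates. The global step uses (7) in place of its construction of target quantities.

### A.1 Nearby Deviations

Since $H_h'(z_h)=0$, we have $f_h''(z_h)=-f_h'(z_h)/z_h<0$. So $f_h'$ has a $C^2$ local inverse $d_h$. The equation $\sum_hp_hd_h(\mu p_h)=B$ holds at $p=p^*$ and $\mu=\sum_hM_h/B$, and its left side has negative derivative in $\mu$ there. The implicit function theorem gives a $C^2$ solution $\mu(p)$, and (4) gives $x_h(p)=d_h(\mu(p)p_h)$. Thus demand is positive and $C^2$ near $p^*$, and all neighborhoods below lie in this region. The Jacobian $Dx(p^*)$ is invertible, because $p_j=Bf_j'(x_j)/\sum_hH_h(x_h)$ recovers prices differentiably from demand.

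Fix $j$ and let a dot denote $\partial/\partial p_j$. For $h\ne j$, differentiating $f_h'(x_h)=\mu p_h$ gives $\dot x_h=\dot\mu\,p_h/f_h''(x_h)$. Since $R_j=B-\sum_{h\ne j}p_hx_h$,

$$\dot R_j=K_j\dot\mu,\qquad K_j=-\sum_{h\ne j}\frac{p_h^2}{f_h''(x_h)}>0.$$

Differentiating $\mu R_j=H_j(x_j)$ now gives $(\mu+R_j/K_j)\dot R_j=H_j'(x_j)\dot x_j$. Therefore

$$\dot\pi_j=\big(C_j(p)-c_j\big)\dot x_j,\qquad C_j=A_jH_j'(x_j),\qquad A_j=\frac1{\mu+R_j/K_j}>0. \tag{11}$$

The map $C=(C_1,\dots,C_m)$ is continuously differentiable and vanishes at $p^*$. At that point $0=\dot R_j=z_j+p_j^*\dot x_j$, so $\dot x_j\ne0$. Moreover,

$$DC(p^*)=\operatorname{diag}\big(A_jH_j''(z_j)\big)\,Dx(p^*)$$

is invertible. Choose a neighborhood of $p^*$ on which every $\partial x_j/\partial p_j$ is nonzero and $C$ is a diffeomorphism onto a neighborhood of $0$. For small $c$, the first-order conditions have exactly one solution there, namely $p(c)=C^{-1}(c)$, and it is continuous in $c$. It remains to show that $p(c)$ is an equilibrium.

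At $p=p^*$ and $c=0$, equation (11) gives $\ddot\pi_j=A_jH_j''(z_j)\dot x_j^2<0$. By continuity, there is a fixed open interval $I_j\ni p_j^*$ on which $q\mapsto\pi_j(q,p_{-j}(c))$ is strictly concave for all small $c$. Its stationary point $p_j(c)$ is then the best price in $I_j$.

### A.2 Distant Deviations

A differentiable concave function has a continuous derivative, so $H_j$ is continuous. Its unique peak and the endpoint hypotheses then imply that $H_j(y_n)\to M_j$ forces $y_n\to z_j$.

Suppose $p^n\to p^*$ and $R_j(q_n,p^n_{-j})>R_j(p^n)$. By (7),

$$H_j\big(R_j(p^n)/q_n\big)>H_j\big(x_j(p^n)\big)\to M_j.$$

Hence $R_j(p^n)/q_n\to z_j$, that is, $q_n\to p_j^*$. So $p^*$ has an open neighborhood $N$ such that

$$R_j(q,p_{-j})\le R_j(p)\qquad\text{for all }p\in N\text{ and }q\notin I_j. \tag{12}$$

Fix $\bar q\ne p_j^*$ with $(\bar q,p^*_{-j})\in N$. By (7) and the uniqueness of the peak, $R_j(\bar q,p^*_{-j})<R_j(p^*)$. For all sufficiently small $c\ge0$ and every $q\notin I_j$, it follows that

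$$\pi_j\big(q,p_{-j}(c)\big)\le R_j\big(q,p_{-j}(c)\big)\le R_j\big(\bar q,p_{-j}(c)\big)<\pi_j\big(p(c)\big).$$

The first inequality uses $c_j\ge0$. The second is (12) at the point $(\bar q,p_{-j}(c))\in N$. The third does not involve $q$, holds at $c=0$, and persists by continuity. Thus $p_j(c)$ is a global best response for every $j$, and $p(c)$ is an equilibrium. Success, profit and revenue are continuous functions of $c$, $p(c)$ and $x(p(c))$, which gives the last assertion of Theorem 3. □
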